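# Group Recommendations Under Arbitrary Attendance: Instance Optimality Up to a Factor of K − 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a bandit that recommends one of $K$ genres to a persistent group, whose attendance and weights follow an arbitrary sequence from a finite set. We ask whether one policy can attain, on every instance, the smallest possible coefficient of $\ln T$ in the regret. We design a policy that comes within a factor $K-1$ of this coefficient on every regular instance of every compact model, whatever the group size, the feedback or the correlation among genres. When preferences may be correlated, the factor $K-1$ cannot be improved. In the model of Bento et al., with unrelated genres and individual ratings, every instance without ties is regular. Even there an optimal policy can fail to exist once $K\ge3$, and suitable large groups force a factor $\Omega(K/\ln^3K)$.

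**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Group Recommendation, Multi-armed Bandits, Instance Optimality, Adversarial Contexts

## 1 Introduction

A family's movie nights involve different people in different seasons. A recommender may have a cheap chance tonight to learn what one member thinks of comedies. Whether that knowledge will ever matter can depend on the tastes of another member, who has not yet shown up. By the time she does, the chance may be gone.

Bento, Ioannidis, Muthukrishnan and Yan [2] modeled such *persistent* groups as a multi-armed bandit. Their policy, Group-UCB, has regret $O(\ln T)$ for every attendance sequence. They asked what can be done when only a group rating is observed, and when genres are correlated.

The classical standard for such questions is *instance optimality*: a single policy should attain the best coefficient of $\ln T$ on every instance. Under regularity conditions, this is possible for independent arms [12], for structured arms [5, 8], and for i.i.d. contexts [9, 17]. Less is known for arbitrary context sequences. Sleeping bandits are understood up to constant factors [11]. Variants of the eluder dimension [16] govern whether regret can be logarithmic [7]. Recent work on linear models gives rates that are minimax over classes of instances [10, 15]. We know of no earlier result that determines how close one policy can come to the best coefficient of every instance in a general model.

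We answer this question for finitely many contexts. First, we identify the best coefficient on a given instance without ties as the value of a covering game (Theorem 1). Second, we give a policy, *Balanced-UCB*, that is within a factor $K-1$ of it on all regular instances of any compact model (Theorem 2). This covers group ratings and correlated genres. Third, we show that $K-1$ is the best possible factor (Theorem 3). Finally, we show that almost all of this loss can occur in the original model of [2], where the ratings of one genre say nothing about any other (Theorem 4). All results are asymptotic in $T$, and we make no claim about running time.

## 2 Group Multi-armed Bandit

### 2.1 Problem Formulation

There are $d$ users, a set $A$ of $K\ge2$ genres, and a finite set $\mathcal X\subset\mathbb R_+^d\setminus\{0\}$ of weight vectors. User $u$ *attends* $x$ if $x_u>0$. Let $E=\mathcal X\times A$ be the set of *pairs*.

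In session $t$ the recommender sees $x(t)$ and chooses $a(t)$. For $e=(x(t),a(t))$, it then observes a fresh sample $Y\sim P_{\theta,e}$ in a compact metric space $\mathcal Y$. The group's rating is $f_{x(t)}(Y)$, where each $f_x:\mathcal Y\to[0,M_1]$ is known and continuous.

An *instance* is a family $\theta=(P_{\theta,e})_{e\in E}$. A *model* $\Theta$ is a known set of instances. Compactness of $\Theta$ refers to weak convergence. Theorems 1 and 2 treat the elements of $\mathcal X$ only as labels, so they apply to other contextual bandits as well. Our main examples are the following.

- **The basic model** [2]. Ratings lie in a closed scale $\mathcal R$ with $\{0,1\}\subset\mathcal R\subset[0,1]$. Each user has an arbitrary rating law for each genre. The attending users report their ratings $y_u$, and $f_x(y)=\sum_ux_uy_u$. Our arguments hold both when the users' ratings are required to be independent and when each genre has an arbitrary joint law.
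- **The group-rating model.** Here $\sum_ux_u\le1$ and $\theta\in[0,1]^{d\times K}$. The only feedback is one Bernoulli rating with mean $\langle x,\theta_a\rangle$.
- **Correlated preferences.** Any closed subset of either model.

Write $Pg=\int g\,dP$. For the instance $\theta$ under discussion, let
$$\mu_\theta(x,a)=P_{\theta,(x,a)}f_x,\qquad \mu^*(x)=\max_a\mu_\theta(x,a),\qquad \Delta_{x,a}=\mu^*(x)-\mu_\theta(x,a),$$
and let $D_e(\lambda)=\mathrm{KL}(P_{\theta,e}\|P_{\lambda,e})$. We call $\theta$ *tie-free* if every $x$ has a unique optimal genre $a^*(x)$. Sums, maxima and minima over the letter $b$ run over suboptimal genres.

**Regret.** A policy $\pi$ may randomize and may know $T$. Define
$$R_\pi(\theta,T)=\max_{x(1),\dots,x(T)}\mathbb E_\theta\sum_{t\le T}\Delta_{x(t),a(t)},\qquad C_\pi(\theta)=\limsup_{T\to\infty}\frac{R_\pi(\theta,T)}{\ln T}.$$
The policy is *consistent* if $R_\pi(\lambda,T)=o(T^\alpha)$ for all $\lambda\in\Theta$ and $\alpha>0$. The *best coefficient* on $\theta$ is
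$$c(\theta)=\inf\{C_\pi(\theta):\pi\text{ consistent}\}.$$

**Alternatives and regularity.** A *list* $\ell=(x_1,\dots,x_i)$ is a sequence of distinct weight vectors. Its pairs are the $(x_j,a)$ with $j\le i$ and $a\in A$. For tie-free $\theta$, let $\Lambda(\ell)$ be the set of $\lambda\in\Theta$ such that

(a) $D_e(\lambda)<\infty$ for all pairs of $\ell$, and $D_e(\lambda)=0$ for its optimal pairs;

(b) $\max_b\mu_\lambda(x_i,b)>\mu^*(x_i)$.

Deleting entries of $\ell$ other than the last can only enlarge $\Lambda(\ell)$.

A tie-free $\theta$ is *regular* if borderline alternatives can be made strict. Precisely, whenever $\lambda$ satisfies (a) and has equality in (b), for every $\varepsilon>0$ there must be $\lambda'\in\Lambda(\ell)$ with $D_e(\lambda')\le D_e(\lambda)+\varepsilon$ on the pairs of $\ell$.

The *price* of a model is the infimum of all $\rho\ge0$ for which some consistent policy has $C_\pi(\theta)\le\rho\,c(\theta)$ at every regular $\theta$.

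**PROPOSITION 1.** *The basic and group-rating models are compact. In the first, every tie-free instance is regular. In the second, Lebesgue-almost every instance is regular.*

*Proof.* Both models are continuous images of compact sets. Let $\lambda$ be a borderline alternative, with $\mu_\lambda(x_i,b)=\mu^*(x_i)$. It suffices to find, for each $\varepsilon$, some $\lambda'\in\Lambda(\ell)$ with $P_{\lambda',e}\ge(1-\varepsilon)P_{\lambda,e}$ for all $e$. Then $D_e(\lambda')\le D_e(\lambda)-\ln(1-\varepsilon)$.

In the basic model, two kinds of user have the same mean for $b$ under $\lambda$ and $\theta$, by (a). The first kind attends some $x_j$ with $a^*(x_j)=b$. The second kind attends $x_i$ and rates $b$ as 1 almost surely under $\lambda$. Since $\mu_\lambda(x_i,b)>\mu_\theta(x_i,b)$, some user attending $x_i$ is of neither kind. Replacing her rating of $b$ by 1 with probability $\varepsilon$ gives $\lambda'$.

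In the group-rating model, maximize $\langle x_i,v\rangle$ over those $v\in[0,1]^d$ with $\langle x_j,v\rangle=\langle x_j,\theta_b\rangle$ whenever $a^*(x_j)=b$. The maximum is at least $\mu^*(x_i)=\langle x_i,\theta_{a^*(x_i)}\rangle$. It is also one of finitely many functions of $\theta_b$ alone. By Fubini's theorem, equality occurs only on a null set, as do ties. Off this set, replace $\lambda_b$ by $(1-\varepsilon)\lambda_b+\varepsilon v$ for a maximizer $v$. ∎

**Two tools.** We draw in advance an infinite i.i.d. sequence of observations for each pair. Let $\hat P_{e,m}$ be the empirical law of the first $m$ observations of $e$. Fix a dense sequence $g_1=0,g_2,\dots$ in $C(\mathcal Y)$, and put
$$\mathrm{KL}_k(Q,P)=\max_{j\le k}\,\big(Qg_j-\ln P\exp(g_j)\big).$$
This quantity is nonnegative and weakly continuous. By the Donsker–Varadhan formula [6, Lemma 1.4.3], it increases to $\mathrm{KL}(Q\|P)$ as $k\to\infty$. Replacing $Q$ by $Q'$ changes it by at most $\max_{j\le k}|(Q-Q')g_j|$.

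For any instance $\lambda$,
$$\mathbb P_\lambda\Big(\exists\, m\in\{0,\dots,M\}^E:\ \sum_em_e\mathrm{KL}_k(\hat P_{e,m_e},P_{\lambda,e})\ge\beta\Big)\le\big(k(M+1)\big)^{|E|}\exp(-\beta),\tag{1}$$
where terms with $m_e=0$ vanish. Indeed, for fixed counts and one fixed test function per pair, the exponential of the sum has mean 1. Markov's inequality and a union bound give (1).

Throughout, $L=\lceil\ln(T+1)\rceil$. The observations are *typical* for $\theta$ if
$$|(\hat P_{e,m}-P_{\theta,e})g|\le\|g\|_\infty\frac{\ln L}{\sqrt m}\tag{2}$$
for all $e$, all $1\le m\le L^2$, and all $g$ among $g_1,\dots,g_L$ and the $f_x$. By Hoeffding's inequality, each such condition fails under $\theta$ with probability at most $2\exp(-(\ln L)^2/2)$. So the observations are typical with probability $1-O(L^{-2})$.

### 2.2 The Best Coefficient on One Instance

Fix a tie-free $\theta$ and consider the following *purchase game*. An adversary reveals a list one entry at a time. After seeing $x_i$, a buyer who knows $\theta$ irrevocably chooses amounts $\eta_{x_i,b}\ge0$ and pays $\sum_b\eta_{x_i,b}\Delta_{x_i,b}$. The buyer must ensure that
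$$\sum_{j\le i}\sum_b\eta_{x_j,b}\,D_{x_j,b}(\lambda)\ge1\qquad\text{for all }\lambda\in\Lambda(x_1,\dots,x_i).\tag{3}$$
Let $V(\theta)$ be the infimum, over buyer strategies, of the largest total payment on any list. It is finite by Pinsker's inequality. When $|\mathcal X|=1$, this is the program of Graves and Lai [8].

**THEOREM 1.** *In any model, $c(\theta)=V(\theta)$ for every tie-free $\theta$.*

The bound $c\ge V$ follows from the next lemma, which we use again in Section 3.

**LEMMA 1.** *Let $\pi$ be consistent, and let $\Theta_0$ be a finite set of tie-free instances on which $C_\pi$ is finite. Each $\theta\in\Theta_0$ has a buyer strategy that pays at most $C_\pi(\theta)$ on every list. These strategies can be chosen so that two instances with the same laws on the pairs of a list make the same purchases along that list.*

*Proof.* Given a list $(x_1,\dots,x_i)$, present each entry for a block of $\lfloor T/|\mathcal X|\rfloor$ sessions. Let $\eta^T_{x_j,b}\ln T$ be the expected number of plays of $b$ in block $j$. It depends only on $x_1,\dots,x_j$ and on the laws of their pairs. Also $\sum_{j,b}\eta^T_{x_j,b}\Delta_{x_j,b}\le R_\pi(\theta,T)/\ln T$. There are finitely many lists and instances, so all these numbers converge along a common subsequence of horizons. We take the limits as purchases.

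It remains to check (3). Let $\lambda\in\Lambda(x_1,\dots,x_i)$. Let $F$ be the event that $a^*(x_i)$ is played in fewer than half of the sessions of block $i$. This genre is suboptimal under $\lambda$, so consistency gives $\mathbb P_\theta(F)+\mathbb P_\lambda(F^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality and the chain rule for relative entropy [14, Theorem 14.2 and Lemma 15.1] give
$$\mathbb P_\theta(F)+\mathbb P_\lambda(F^c)\ge\tfrac12\exp\Big(-\ln T\sum_{j\le i}\sum_b\eta^T_{x_j,b}D_{x_j,b}(\lambda)\Big).$$
Comparing the two bounds yields (3) in the limit. ∎

*Proof of Theorem 1.* We must show $c\le V$. We build a policy that tries to verify $\theta$ and otherwise falls back on a safe policy, a pattern also used in [13]. The difficulty is that attendance may change in the middle of a purchase.

Fix $\varepsilon>0$ and a strategy that pays at most $V+\varepsilon$ and whose purchases are all positive. Fix an integer $n>|\mathcal X|$. Keep $n$ copies of the game, each with an initially empty list. A copy can be *held* by one weight vector at a time. In a session with weight vector $x$, act as follows.

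1. In the first $L^2$ sessions with $x$, play $a^*(x)$.
2. After that, if $x$ holds no copy, let it take an unheld copy whose list does not contain $x$, if there is one. Let $\eta_{x,b}$ be the purchases prescribed when $x$ is appended to the list of its copy. Over its coming sessions, $x$ plays each suboptimal $b$ exactly $\lceil\eta_{x,b}L/(n-|\mathcal X|)\rceil$ times. It is then appended to the list and releases the copy.
3. If $x$ holds no copy and can take none, play $a^*(x)$.

As soon as the data violate (2), switch permanently to a fresh run of UCB1 for each weight vector. On any fixed instance, this has regret $O(\ln T)$ [1].

Under $\theta$ the switch has probability $O(L^{-2})$. The list of a copy, followed by its current holder, is itself a list. Hence the regret is at most $n(V+\varepsilon)L/(n-|\mathcal X|)+O(1)$. Once we show consistency, letting $n\to\infty$ and $\varepsilon\to0$ proves the theorem.

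Fix $\lambda\in\Theta$ and $0<\alpha<1/2$. Steps 1 and 2 occupy $O(L^2)$ sessions. Suppose step 3 is reached at an $x$ for which $a^*(x)$ is suboptimal under $\lambda$. Let $m_e$ be the number of plays of $e$ so far, capped at $L^2$. Let $W$ be the set of weight vectors that appear in the list of some copy. For large $T$ and a constant $c_0>0$, the optimal pairs at $W$ have $m_e=L^2$, and the other pairs at $W$ have $c_0L\le m_e<L^2$.

Choose $k$ so that $\kappa_e=\mathrm{KL}_k(P_{\theta,e},P_{\lambda,e})$ is at least $(1-\alpha)D_e(\lambda)$ when $D_e(\lambda)$ is finite, and at least $1/c_0$ otherwise. We claim that, for large $T$,
$$\sum_em_e\kappa_e\ge(1-\alpha)L.$$
This is immediate if some pair at $W$ has $D_e(\lambda)=\infty$, or some optimal pair at $W$ has $D_e(\lambda)>0$. Otherwise, note that at least $n-|\mathcal X|$ copies contain $x$. In each of them, $\lambda$ is an alternative for the prefix that ends at $x$. Summing (3) over these copies proves the claim.

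No switch has occurred, so (2) holds for the observed data. For $\kappa_e>0$, it gives
$$m_e\mathrm{KL}_k(\hat P_{e,m_e},P_{\lambda,e})\ge m_e\kappa_e-O(\sqrt{m_e}\ln L)\ge(1-\alpha)m_e\kappa_e-O(\ln^2L).$$
So the sum in (1) is at least $(1-2\alpha)L$ for large $T$. By (1), this has probability at most $T^{-1+2\alpha+o(1)}$ under $\lambda$, uniformly over sequences. Thus $R_\pi(\lambda,T)\le T^{2\alpha+o(1)}$, and $\alpha$ was arbitrary. ∎

### 2.3 Balanced-UCB

The policy just described is tailored to one instance. Algorithm 1 knows only the model, and does not need the horizon. Put $\beta_k=k+k^{2/3}$.

> **Algorithm 1** Balanced-UCB
>
> Set $n_e\leftarrow0$ for all pairs. In each session:
>
> 1. Observe $x$. Let $N$ count the sessions with $x$ so far, including this one. Set the *level* $k\leftarrow\lceil\ln(N+1)\rceil$.
> 2. For all $e$, set $m_e\leftarrow\min(n_e,k^2)$ and $\hat P_e\leftarrow\hat P_{e,m_e}$.
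> 3. Set $\mathcal C\leftarrow\{\lambda\in\Theta:\sum_em_e\mathrm{KL}_k(\hat P_e,P_{\lambda,e})\le\beta_k\}$ and $a^+\leftarrow\arg\max_a\max_{\lambda\in\mathcal C}\mu_\lambda(x,a)$. If $\mathcal C$ is empty, $a^+$ is arbitrary.
> 4. Apply the first rule that fits.
>    - **(A)** If $n_{x,a}<\sqrt k$ for some $a$, recommend $a$.
>    - **(B)** If $n_{x,a^+}\ge k^2$, recommend $a^+$.
>    - **(C)** Among the genres with $n_{x,a}<k^2$, recommend one that minimizes $n_{x,a}\hat\Delta_a$, where $\hat\Delta_a=\max_{a'}\hat P_{x,a'}f_x-\hat P_{x,a}f_x$.
> 5. Record the feedback and increment the count of the pair played.

The index in step 3 is an upper confidence bound in the tradition of [1, 4, 16]. Like Group-UCB, the policy measures time by attendance rather than by the session number. Its new ingredient is rule (C). While the optimistic genre is in doubt, the policy spends an equal amount of regret on every suboptimal genre, including those already known to be bad for the present group. Some departure from plain optimism is needed, since optimism can be arbitrarily far from optimal even with one context [13].

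### 2.4 An Upper Bound

**THEOREM 2.** *In any compact model, Balanced-UCB is consistent, and at every regular instance*
$$R(\theta,T)\le(K-1)\,c(\theta)\ln T+o(\ln T).$$

The bound of [2] is stated in terms of $d$, $M_1$ and the smallest gaps. Theorem 2 instead compares the policy with every consistent policy on the same instance, and the factor depends only on $K$. For two genres the policy is exactly optimal. By Proposition 1, the theorem applies to all tie-free instances of the basic model and to almost all instances with group ratings.

The main step is the following lemma. It turns a run with balanced spending into a list on which every buyer must spend a comparable amount. This is dual fitting, as used for online covering [3], with one additional move: the adversary deletes the entries whose dual constraints would be violated.

**LEMMA 2.** *Let $(x_1,\dots,x_n)$ be a list, and let $\sigma_1,\dots,\sigma_n>0$. Suppose that for each $i$ there is $\lambda_i\in\Lambda(x_1,\dots,x_i)$ with*
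$$\sum_{j\le i}\sigma_j\sum_b\frac{D_{x_j,b}(\lambda_i)}{\Delta_{x_j,b}}\le\gamma.\tag{4}$$
*Then $\sum_j\sigma_j\le\gamma V(\theta)$.*

*Proof.* For $j\le i$, let $q_{ijb}=D_{x_j,b}(\lambda_i)/\Delta_{x_j,b}$. These numbers are finite by (a), and $\max_bq_{jjb}>0$ by (b). For $j=n,n-1,\dots,1$ in turn, let $w_j$ be the smallest nonnegative number for which the loads
$$\nu_{jb}=\sum_{i\ge j}w_iq_{ijb}$$
satisfy $\max_b\nu_{jb}\ge1$. If $w_j>0$, this maximum equals 1. By (4),
$$\sum_j\sigma_j\le\sum_j\sigma_j\sum_b\nu_{jb}=\sum_iw_i\sum_{j\le i}\sigma_j\sum_bq_{ijb}\le\gamma\sum_iw_i.$$

Let the adversary present only the entries in $J=\{j:w_j>0\}$, in their original order. For $i\in J$, the instance $\lambda_i$ is still an alternative when $x_i$ is presented. Multiply its constraint (3) by $w_i$ and sum over $i\in J$. For any buyer, this gives
$$\sum_iw_i\le\sum_{j\in J}\sum_b\eta_{x_j,b}\Delta_{x_j,b}\,\nu_{jb}\le\sum_{j\in J}\sum_b\eta_{x_j,b}\Delta_{x_j,b}.$$
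Hence $\sum_iw_i\le V(\theta)$. ∎

*Proof of Theorem 2.* Constants may depend on $\theta$ and the model, but not on the attendance sequence.

**Step 1: consistency.** Let $\theta\in\Theta$ be arbitrary, and let $e=(x,b)$ be suboptimal. The laws $P$ with $Pf_x\ge\mu^*(x)$ form a compact set that excludes $P_{\theta,e}$. The open sets $\{P:\mathrm{KL}_j(P_{\theta,e},P)>0\}$ increase with $j$ and cover it. So there are $j_0$ and $\delta>0$, common to all suboptimal pairs, such that $\mathrm{KL}_{j_0}(P_{\theta,e},P)\ge2\delta$ on this set. Consequently, for $k\ge j_0$,
$$\max_{j\le j_0}|(Q-P_{\theta,e})g_j|\le\delta\ \text{ and }\ \mu_\lambda(e)\ge\mu^*(x)\quad\Longrightarrow\quad\mathrm{KL}_k(Q,P_{\lambda,e})\ge\delta.\tag{5}$$

Call level $k$ *faulty* if either of the following holds:

- $\sum_em_e\mathrm{KL}_k(\hat P_{e,m_e},P_{\theta,e})>\beta_k$ for some $m\in\{0,\dots,k^2\}^E$;
- $k^2\,\mathrm{KL}_k(\hat P_{e,k^2},P_{\lambda,e})\le\beta_k$ for some suboptimal $e=(x,b)$ and some $\lambda\in\Theta$ with $\mu_\lambda(e)\ge\mu^*(x)$.

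By (1), the first event has probability at most $(k^3+k)^{|E|}\exp(-\beta_k)$. By (5) and Hoeffding's inequality, the second has probability $\exp(-\Omega(k^2))$. Therefore
$$Z=\sum_k\exp(k)\,\mathbf 1\{k\text{ is faulty}\}$$
has finite mean. At most $|\mathcal X|Z$ sessions have a faulty level. Call the other sessions *sound*.

In a sound session, $\theta\in\mathcal C$. So there is a *witness* $\lambda\in\mathcal C$ with $\mu_\lambda(x,a^+)\ge\mu^*(x)$. Since the second event fails, rule (B) plays only optimal genres. Rules (A) and (C) play only pairs with $n_e<k^2\le L^2$. Hence there are at most $|\mathcal X|Z+|E|L^2$ suboptimal plays, which proves consistency.

**Step 2: spending is balanced.** From now on $\theta$ is regular. By Step 1, faulty sessions and atypical observations together contribute $O(1)$ to the expected regret. We may therefore assume (2) and consider only sound sessions. Suboptimal plays by rule (A), or at levels $k<L^{1/3}$, number $O(L^{2/3})$. Call the remaining suboptimal plays *purchases*. They all use rule (C).

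Let $s_x(t)=\min_bn_{x,b}\Delta_{x,b}$, with counts taken just before session $t$. This is nondecreasing in $t$. We claim that for large $L$, at a purchase of genre $b$ with weight vector $x$, level $k$ and time $t$:

(i) $n_{x,a^*(x)}\ge k^2$, and $a^+$ is suboptimal;

(ii) $s_x(t)\le2M_1k/\delta$;

(iii) $n_{x,b}\Delta_{x,b}\le(1+o(1))\,s_x(t)$.

Rule (A) did not apply, so every $m_{x,a}\ge L^{1/6}$. By (2), $\hat\Delta_{a^*(x)}=0$, and $\hat\Delta_{b'}=(1+o(1))\Delta_{x,b'}$ for every suboptimal $b'$. Rule (C) would thus have chosen $a^*(x)$ had it been eligible. Since $a^+$ is eligible, (i) follows.

Applying (5) to the witness gives $n_{x,a^+}\delta\le\beta_k\le2k$, and hence (ii). By (ii), the genre that attains the minimum in $s_x(t)$ has count $O(k)<k^2$. It was therefore eligible in rule (C), which gives (iii).

Let $\tau_x$ be the time of the last purchase at $x$. Put $s_x=s_x(\tau_x)$, or $s_x=0$ if there is no purchase at $x$. Apply (iii) to the last purchase of each pair. The regret of all purchases is then at most
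$$(K-1)(1+o(1))\sum_xs_x+O(1).\tag{6}$$

**Step 3: from a run to a list.** We claim that $\sum_xs_x\le(V(\theta)+o(1))L$, uniformly over attendance sequences and typical observations. Suppose not. By (ii) and compactness, there is then a sequence of runs with $T\to\infty$ along which:

- each $s_x/L$ converges, and the limits sum to more than $V(\theta)$;
- the weight vectors with positive limits $\sigma_1,\dots,\sigma_n$ are $x_1,\dots,x_n$, with $\tau_{x_1}<\dots<\tau_{x_n}$;
- the witness at time $\tau_{x_i}$ converges to some $\lambda_i\in\Theta$.

By (i), $\max_b\mu_{\lambda_i}(x_i,b)\ge\mu^*(x_i)$. By (ii), the level at each time $\tau_{x_i}$ is $\Omega(L)$. So at time $\tau_{x_i}$, for all $j\le i$, the capped counts satisfy
$$m_{x_j,a^*(x_j)}=\Omega(L^2),\qquad m_{x_j,b}\ge s_{x_j}/\Delta_{x_j,b}.$$

The witness at that time lies in $\mathcal C$. In the inequality that defines $\mathcal C$, keep only the pairs of $(x_1,\dots,x_i)$, replace $\mathrm{KL}_k$ by $\mathrm{KL}_l$ for a fixed $l$, and divide by $L$. Let $T\to\infty$, using (2), the continuity of $\mathrm{KL}_l$, and $\beta_k\le\beta_L=(1+o(1))L$. Then let $l\to\infty$.

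We find that $D_e(\lambda_i)=0$ on the optimal pairs of $(x_1,\dots,x_i)$, and that (4) holds with $\gamma=1$. In particular, $\lambda_i$ satisfies (a). By regularity, for any $\gamma>1$ we can replace each $\lambda_i$ by an element of $\Lambda(x_1,\dots,x_i)$ that satisfies (4). Lemma 2 now gives $\sum_j\sigma_j\le V(\theta)$, a contradiction.

The claim, (6) and Theorem 1 complete the proof. ∎

## 3 Lower Bounds

In this section $r=K-1$ and the genres are $0,1,\dots,r$. We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

### 3.1 Correlated Genres

**THEOREM 3.** *For every $K\ge2$ and $\varepsilon>0$, some finite model with Bernoulli ratings has price at least $K-1-\varepsilon$. Hence the supremum of the price over compact models with $K$ genres is exactly $K-1$.*

In the construction one user attends at a time. It therefore applies to individual ratings and to group ratings alike.

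*Proof.* For $j=1,\dots,d$, weight vector $j$ gives weight 1 to user $j$ and 0 to everyone else. Assign distinct numbers $\gamma(\cdot)\in[2/3,\,2/3+\varepsilon']$ to all words over $\{1,\dots,r\}$ of length less than $d$, where $0<\varepsilon'<1/12$. For each key $h\in\{1,\dots,r\}^d$, define the means
$$\theta^h_{j,0}=\gamma(h_1,\dots,h_{j-1}),\qquad\theta^h_{j,b}=1/2\quad(b\ge1).$$
For $i\le d$, obtain $\lambda^{h,i}$ from $\theta^h$ by three changes:

- for $j<i$, set entry $(j,h_j)$ to $1/4$;
- for all $b\ge1$, set entry $(i,b)$ to $3/4$;
- for $j>i$, set entry $(j,0)$ to $3/5$.

Let $\Theta$ consist of all the $\theta^h$ and $\lambda^{h,i}$. Genre 0 never ties with another genre, so each $\theta^h$ is regular. Put $\kappa=\mathrm{kl}(1/2,3/4)=\mathrm{kl}(1/2,1/4)$.

*A buyer who knows the key.* At $\theta^h$, buy $1/\kappa$ of genre $h_j$ at the first entry $j$ of the list, and buy nothing else. Consider an alternative for a list that starts at $j$ and ends at $i$. By (b), it has the form $\lambda^{h',i}$. Agreement at $(i,0)$ forces $h'$ and $h$ to share their first $i-1$ letters. Agreement at $(j,0)$ forces $j\le i$. So its divergence at $(j,h_j)$ is $\kappa$, and (3) holds. By Theorem 1,
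$$c(\theta^h)\le(1/6+\varepsilon')/\kappa.$$

*A single policy.* Let $\pi$ be consistent, with $C_\pi$ finite on all the $\theta^h$. Take the strategies of Lemma 1, the list $(1,\dots,d)$, and a uniformly random key. The purchases at $j$ depend only on $h_1,\dots,h_{j-1}$. Put $z_j=\kappa\,\mathbb E\sum_b\eta_{j,b}$. Averaging the constraint of $\lambda^{h,i}$ over $h$ gives
$$z_i+\frac1r\sum_{j<i}z_j\ge1.$$
The partial sums $S_i=z_1+\dots+z_i$ therefore obey $S_i\ge1+(1-1/r)S_{i-1}$. Hence $S_d\ge r\big(1-(1-1/r)^d\big)$.

All gaps are at least $1/6$, so some key has $C_\pi(\theta^h)\ge S_d/(6\kappa)$. The price is thus at least $S_d/(1+6\varepsilon')$. Take $d$ large and $\varepsilon'$ small. ∎

### 3.2 Unrelated Genres

One might expect the loss to disappear in the basic model, where each genre has its own unrestricted parameters. It does not.

**THEOREM 4.** *Let $K\ge3$, and consider the basic model.*

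*(a) For every $\varepsilon>0$, there are $K-1$ weight vectors on $2(K-1)$ users for which the price is at least $\frac{1+\sqrt{K-1}}2-\varepsilon$.*

*(b) There is a finite set of weight vectors on $2^{O(K^6)}$ users for which the price is at least $c_1K/\ln^3K$, where $c_1>0$ is an absolute constant.*

Together with Theorem 2, this shows that the basic model admits a policy that is optimal on all tie-free instances, for every choice of $\mathcal X$, if and only if $K=2$. A family of four that chooses among three genres can already force a factor $1.2$. Taken over all groups and weights, the price is $K$ up to a factor $O(\ln^3K)$.

**The Ticket Game.** We first describe a combinatorial game and then embed it in the basic model. There is a finite set $\mathcal N$ of nodes. Node $v$ has a color $a(v)\in\{1,\dots,r\}$ and a set $\Gamma(v)\subset\mathcal N$ of *guests*, all with colors other than $a(v)$. A *state* specifies which nodes are active. For each active $v$ it also specifies prices $p_{v,b}>0$ for $b=1,\dots,r$, with $p_{v,a(v)}=1$.

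The adversary presents distinct active nodes one at a time. At $v$, the buyer chooses amounts $z_{v,b}\ge0$ and pays $\sum_bp_{v,b}z_{v,b}$. It must ensure that
$$z_{v,a(v)}+\sum_{w\text{ presented earlier},\ v\in\Gamma(w)}z_{w,a(v)}\ge1.\tag{7}$$

A family of strategies, one for each state, is *blind* if its purchases depend only on the nodes presented so far and on their prices. The *cost* of a strategy is its largest payment over all presentations.

**LEMMA 3.** *Let the state be random, with finite support. Suppose every blind family has expected cost at least $\alpha$, while some family has expected cost at most $\beta$, where $\beta>0$. Then for every $\varepsilon'>0$, there are $|\mathcal N|$ weight vectors on $2|\mathcal N|$ users for which the basic model has price at least $\alpha/\beta-\varepsilon'$.*

*Proof.* Let $\varepsilon>0$ be small. Asymptotic notation in this proof refers to $\varepsilon\to0$.

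For each node $v$, create a user $v$ and a *host* $v'$. The vector $x_v$ gives weight 1 to $v$, weight $1/2$ to $v'$, and weight $\varepsilon^2/|\mathcal N|$ to each guest of $v$. All other weights are zero. Each state defines an instance with independent Bernoulli ratings and the following means.

| | genre 0 | genre $a(v)$ | any other genre $b$ |
|---|---|---|---|
| user $v$ | $1/2$ | $1/2-\varepsilon$ | $0$ |
| host $v'$, if $v$ is active | $0$ | $0$ | $1-2p_{v,b}\varepsilon$ |
| host $v'$, if $v$ is inactive | $1$ | $0$ | $0$ |

Guests add between $0$ and $\varepsilon^2$ to any group rating. So $|\Delta_{x_v,b}-p_{v,b}\varepsilon|\le\varepsilon^2$ at active nodes, and $\Delta_{x_v,b}\ge1/2$ at inactive ones. Genre 0 is uniquely optimal everywhere, so these instances are regular by Proposition 1. Only the hosts depend on the state, and host $v'$ attends only $x_v$.

*A single policy.* Let $\pi$ be consistent, with $C_\pi$ finite on these instances, and take the strategies of Lemma 1. For an active $v$, raise the mean of user $v$ for genre $a(v)$ to $1/2+2\varepsilon^2$. The result is an alternative for every list that ends at $x_v$. At the pairs $(x_w,a(v))$ that user $v$ attends, its divergence is
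$$\kappa=\mathrm{kl}(1/2-\varepsilon,\,1/2+2\varepsilon^2)=(2+o(1))\varepsilon^2.$$
At all other pairs it is zero. Hence $z=\kappa\eta$ satisfies (7), and by Lemma 1 this family is blind. Averaging over states,
$$\mathbb E\,C_\pi(\theta)\ge(1-o(1))\frac{\alpha}{2\varepsilon},$$
where the $o(1)$ does not depend on $\pi$.

*A buyer who knows the state.* Take a ticket strategy $z$, and run it on the active entries of the list. Put $\varepsilon_1=\varepsilon-\varepsilon^{3/2}$, and buy
$$\eta_{x_v,b}=\frac{z_{v,b}}{2\varepsilon_1^2}+\varepsilon^{-7/4}\quad(v\text{ active}),\qquad\eta_{x_v,b}=8\quad(v\text{ inactive}).$$

We check (3). An alternative $\lambda$ at $x_v$ raises the expected group rating of some $b\ge1$ by more than $\Delta_{x_v,b}$. Suppose first that $v$ is inactive. Group ratings lie in $[0,2]$, so Pinsker's inequality gives $D_{x_v,b}(\lambda)\ge1/8$, as required.

Now suppose $v$ is active. Let $s$ and $t$ be the increases in the means of $v$ and $v'$ for genre $b$. Then
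$$s+t/2\ge p_{v,b}\varepsilon-2\varepsilon^2.$$
By data processing, the divergence at a pair is at least the Bernoulli divergence between the two means of any one attending user. We also use $\mathrm{kl}(y,y')\ge(y-y')^2/(2\max(y,y'))$ and $\mathrm{kl}(y,y')=\mathrm{kl}(1-y,1-y')$. There are three cases.

- If $b\ne a(v)$, then $s\ge p_{v,b}\varepsilon/3$ or $t\ge2p_{v,b}\varepsilon/3$. Either way $D_{x_v,b}(\lambda)\ge p_{v,b}\varepsilon/9$, and the term $\varepsilon^{-7/4}$ suffices.
- If $b=a(v)$ and $t\ge\varepsilon^{3/2}$, then $D_{x_v,b}(\lambda)\ge\varepsilon^{3/2}/2$. The same term suffices.
- If $b=a(v)$ and $t<\varepsilon^{3/2}$, then $s\ge\varepsilon_1$. By Pinsker's inequality, every pair $(x_w,a(v))$ that user $v$ attends has divergence at least $2\varepsilon_1^2$. So (7) implies (3).

The amounts $\varepsilon^{-7/4}$ and 8 cost $O(\varepsilon^{-3/4})$ in total. By Theorem 1,
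$$\mathbb E\,c(\theta)\le\frac{\beta+o(1)}{2\varepsilon}.$$
If $C_\pi\le\rho\,c$ on all regular instances, it follows that $\rho\ge\alpha/\beta-o(1)$. ∎

**A Small Group.** *Proof of Theorem 4(a).* The nodes are $1,\dots,r$. Node $v$ has color $v$, and every other node is its guest. All prices for other colors equal $p\in(0,1)$. Node 1 is active, and each other node is active independently with probability $p$.

A buyer who knows the state buys one unit of every active color at the first node presented. This gives $\beta=1+p^2(r-1)$.

Against a blind family, present the active nodes in increasing order, and set $z=0$ at inactive nodes. Let $I_s$ indicate that node $s\ge2$ is active. By (7),
$$I_s\le z_{s,s}+I_s\sum_{t<s}z_{t,s}.$$
The purchases at nodes $t<s$ are independent of $I_s$. Taking expectations shows that the expected spending on color $s$ is at least $p$. Node 1 costs at least 1, so we may take $\alpha=1+p(r-1)$.

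For $p=1/(1+\sqrt r)$ we get $\alpha/\beta=(1+\sqrt r)/2$. Lemma 3 completes the proof. ∎

**A Large Group.** To approach the factor $K$, we let every node offer a fair lottery ticket for each other color. A winning ticket covers all active nodes of its color. A blind buyer gains nothing from fair tickets, whereas an informed buyer takes only winners. Spreading the prices over many scales ensures that a cheap winner is almost always on offer, whichever colors remain uncovered.

*Proof of Theorem 4(b).* Let
$$n=r^4,\qquad N=rn,\qquad H=\lceil\log_2r\rceil+1,\qquad Q=8H\ln r.$$
Fix colors $a_1,\dots,a_N$, with each color used $n$ times. Independently for all $t\le N$ and $b\ne a_t$, draw $\phi_{t,b}$ uniformly from $\{1,1/2,\dots,2^{-(H-1)}\}$. Then draw $\omega_{t,b}\sim\mathrm{Bernoulli}(\phi_{t,b})$. Write $\omega_{<t}$ for the bits whose first index is less than $t$.

The nodes are all pairs $(t,\xi)$, where $\xi$ is a possible value of $\omega_{<t}$. There are at most $N2^{rN}=2^{O(K^6)}$ of them. Node $(t,\xi)$ has color $a_t$. Its guests are the nodes $(s,\xi')$ with $a_s\ne a_t$ such that either

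- $s<t$ and $\xi'$ is a prefix of $\xi$; or
- $s>t$, $\xi'$ extends $\xi$, and $\xi'_{t,a_s}=1$.

This structure does not depend on the random draws. The draws determine the state: the active nodes are $v_t=(t,\omega_{<t})$, with prices $p_{v_t,b}=n\phi_{t,b}$ for $b\ne a_t$. If $\omega_{t,b}=1$, then every active node of color $b$ is a guest of $v_t$.

*Blind families.* Present $v_1,\dots,v_N$ in order, and write $z_{t,b}$ for the purchases at $v_t$. Summing (7) over these nodes gives
$$N\le\sum_tz_{t,a_t}+n\sum_t\sum_{b\ne a_t}\omega_{t,b}\,z_{t,b}.$$
The purchases at $v_t$ depend only on $\omega_{<t}$ and on the $\phi_{s,b}$ with $s\le t$. Hence $\mathbb E[\omega_{t,b}z_{t,b}]=\mathbb E[\phi_{t,b}z_{t,b}]$. The expectation of the right side is therefore the expected payment, and we may take $\alpha=N$.

*An informed buyer.* Maintain the set $B$ of uncovered colors, initially $\{1,\dots,r\}$. When $v_t$ is presented, do the following.

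1. While $|B|>Q$ and some $b\in B\setminus\{a_t\}$ has $\omega_{t,b}=1$ and $\phi_{t,b}\le Q/|B|$, buy one unit of $b$ and remove $b$ from $B$.
2. If $a_t\in B$, buy one unit of $a_t$.

This satisfies (7) for every order of presentation. Step 1 costs at most $\sum_{Q<m\le r}nQ/m\le nQ\ln r$ in total. Once $|B|\le Q$, step 2 costs at most $nQ$ in total.

It remains to bound the cost of step 2 while $|B|>Q$. For a fixed set $B$ of size $m>Q$, call $t$ *poor for $B$* if no color passes the test in step 1. Since $1/r\le Q/m<1$, one of the $H$ possible values of $\phi$ lies in $(Q/(2m),\,Q/m]$. So each color in $B\setminus\{a_t\}$ passes with probability at least $Q/(2mH)$, independently. There are at least $m/2$ such colors, and therefore
$$\mathbb P(t\text{ is poor for }B)\le\exp\big(-Q/(4H)\big)=r^{-2}.$$
These events are independent over $t$. Hoeffding's maximal inequality, applied to at most $2^r$ sets, gives
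$$\mathbb E\max_{|B|>Q}\#\{t:t\text{ is poor for }B\}\le\frac N{r^2}+\sqrt{\frac{Nr\ln2}{2}}\le\frac{2n}r,$$
where an empty maximum is zero.

While $|B|>Q$, step 2 pays only at nodes that are poor for the current $B$. The set $B$ takes at most $r$ such values during any presentation. So the largest possible total of these payments has expectation at most $2n$.

We may thus take $\beta=n(Q\ln r+Q+2)$. Then
$$\frac\alpha\beta=\frac r{Q\ln r+Q+2}=\Omega\Big(\frac K{\ln^3K}\Big),$$
and Lemma 3 completes the proof. ∎

## 4 Conclusion

Under arbitrary attendance, each tie-free instance has a well-defined best coefficient, but with three or more genres no single policy need attain all of them. Over compact models and their regular instances, the best uniform guarantee is exactly a factor $K-1$. Making the genres unrelated saves at most a factor $O(\ln^3K)$.

Several questions remain. What is the exact order of the price in the basic model? Can it exceed order $\sqrt K$ when the group size is polynomial in $K$? Finally, can the guarantee of Balanced-UCB be obtained by an efficient policy with useful bounds at moderate horizons?
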